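# Review Quality in Conference Peer Review: A Short Proof of the Single-Review Dominance Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conference wants strong papers, its reviewers want less work, and its authors want early acceptance. Zhang, Yu, Schoenebeck, and Kempe model these interests in a game where authors know the quality of their papers and may resubmit indefinitely. Their main result on review quality assumes one review per submission and reviews with monotone likelihood ratios. It says that with Blackwell-better reviews, a threshold policy attains the same conference quality with no more reviewing and no less author welfare. We give a short, self-contained proof in both their categorical and continuous models. It rests on one classical sign-change lemma, proved here in a few lines, and never solves for an equilibrium. The same lemma gives short proofs of their results on de facto thresholds and on the effect of patience on review burden, for any number of reviews with monotone likelihood ratios.

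## 1 Introduction

A rejected conference paper often returns at the next deadline. An acceptance policy therefore determines which authors try at all, how long they wait, and how often their papers are reviewed.

Zhang, Yu, Schoenebeck, and Kempe (2023), henceforth ZYSK, study these effects in a Stackelberg game. The conference announces a policy, and each author chooses between submitting and a safe outside option. The reward for acceptance depends on the average quality of accepted papers, so the authors' choices interact. Comparing two review technologies then seems to require answers to three questions:

- Which equilibria does a policy induce?
- Which policy induces a prescribed equilibrium?
- Given the equilibrium, which technology accepts papers sooner?

We show that the first two can be almost entirely bypassed. Given an equilibrium under worse reviews, we find a policy under better reviews that helps those who submit and hurts those who stay out. Nobody wants to switch, so the old equilibrium survives.

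### 1.1 Summary of Results

We cite the revised version of ZYSK, in which the conference's value is endogenous and author welfare is studied. Throughout, authors know their papers' qualities and resubmission is unlimited.

*Review quality.* Theorem 1 is ZYSK's Proposition 8 at full strength. With one review per submission and monotone likelihood ratios (MLR), Blackwell-better reviews weakly improve both the quality–burden and the quality–welfare tradeoff of threshold policies. The entire proof is in Sections 3.1 and 4.1.

*Thresholds and patience.* For any number of MLR reviews, we also reprove the existence, uniqueness, and implementation of de facto thresholds (Proposition 1), under ZYSK's conditions that the policy attract some authors and that the target conference beat the outside option. We likewise reprove that greater patience worsens the quality–burden tradeoff (Proposition 2). Theorem 1 uses neither result.

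### 1.2 Related Work

The closest work is ZYSK's own proof, the only earlier one we know. Directly or indirectly, it uses nine auxiliary statements: their Propositions 1, 4, and 5, their Lemmas 1 and 2, and four appendix lemmas. It characterizes equilibria and implements them by making a marginal author indifferent. It then splits into two cases, one of which needs an intermediate policy. It is written for the categorical model, with the continuous model left to analogy. Their appendix applies the Karlin–Rubin theorem to a related optimality question, again through the equilibrium characterization.

We keep ZYSK's comparison of a threshold policy with a simulation of the old policy. Their Lemma 2 is the half of our inequality (4) that concerns papers above the margin. We match the *old acceptance probability* at the margin, whether or not anyone is indifferent, and use the other half of (4) to keep the remaining authors out. This removes the equilibrium characterization, the implementation result, the comparison of policies by strictness, and the intermediate policy. The monotonicity facts that remain follow from the same lemma as (4), replacing an induction on the number of qualities and a coupling argument.

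The statistical ingredients are not new. Lemma 1 is a form of the sign-change argument of Karlin and Rubin (1956); see Athey (2002) for its use in economics and Milgrom (1981) for the monotonicity of posteriors. Simulating a worse experiment with a better one goes back to Blackwell (1953). Comparing experiments by matching quantiles is due to Lehmann (1988), and Adda and Ottaviani (2024) apply that technique to self-selection by grant applicants. The principle that an equilibrium survives when each chosen action becomes relatively more attractive is familiar from Maskin (1999). Our contribution is the shorter route from these ideas to the theorem.

## 2 Model

The model is that of ZYSK with noiseless authors.

### 2.1 Qualities and Reviews

A paper's quality $q\in\mathcal Q$ has prior density $p>0$ and is known to its author. Each submission receives $m$ fresh, independent reviews with density $\beta_q>0$ on a set $\Sigma$ of scores.

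- **Categorical model.** $\mathcal Q$ and $\Sigma$ are finite subsets of $\mathbb R$ with at least two elements each. Integrals denote sums.
- **Continuous model.** $\mathcal Q=\Sigma=\mathbb R$, and $\beta_q(s)=f(s-q)$ for a positive continuous density $f$.

A family $(k_y)$ of positive densities has *MLR* if $k_{y'}(z')k_y(z)>k_y(z')k_{y'}(z)$ whenever $y'>y$ and $z'>z$. Let $U(\mathbf s)$ be the posterior mean quality given reviews $\mathbf s$, computed under the prior $p$. As the definitions require, prior and posterior means are taken to exist and be finite.

### 2.2 Acceptance Policies

A policy $\phi:\Sigma^m\to[0,1]$ accepts a paper of quality $q$ with probability $a(q)=\mathbb E_q[\phi]$ in each round. It is *non-trivial* if $\phi\not\equiv0$ and $\phi\not\equiv1$, and *monotone* if it is a nondecreasing function of $U$. A *threshold policy* accepts if $U>\tau$, rejects if $U<\tau$, and accepts with probability $r$ if $U=\tau$. Here $\tau\in[-\infty,\infty]$ and $r\in[0,1]$.

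Given $\theta\in\mathcal Q$ and $\alpha\in(0,1)$, we can *calibrate* a threshold policy so that $a(\theta)=\alpha$. To do so, take a quantile $\tau$ with $\Pr_\theta[U>\tau]\le\alpha\le\Pr_\theta[U\ge\tau]$, and choose $r$ to make up the difference.

### 2.3 Author Utility and Equilibrium

Authors discount by $\eta\in(0,1)$ per round. Acceptance is worth $V$, and the outside option is worth $1$. Submitting until acceptance yields

$$u(a,V)=\sum_{j\ge0}\bigl(\eta(1-a)\bigr)^j aV=\frac{aV}{1-\eta+\eta a},$$

which is strictly increasing in $a$ when $V>0$. Giving up after $T$ rejections yields $(1-\delta^T)u+\delta^T$, where $\delta=\eta(1-a)$. This lies between $u$ and $1$, so it is optimal either to persist or to leave at once.

A strategy $x:\mathcal Q\to[0,1]$ gives the probability of persisting. If $\int xp>0$, it determines the conference value $V(x)=1+\int qxp\big/\int xp$. Such a strategy is an *equilibrium* if

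$$x(q)>0\ \Rightarrow\ u(a(q),V(x))\ge1,\qquad x(q)<1\ \Rightarrow\ u(a(q),V(x))\le1.\tag{1}$$

In particular, $V(x)>0$ in equilibrium. A *$\theta$-threshold strategy* equals $0$ below $\theta$ and $1$ above $\theta$, and may mix at $\theta$.

### 2.4 Outcomes and Tradeoffs

Conference quality, review burden, and author welfare are, respectively,

$$C=\int q\,x(q)p(q)\,dq,\qquad R=m\int\frac{x(q)p(q)}{a(q)}\,dq,\qquad W=\int u(a(q),V(x))\,x(q)p(q)\,dq.\tag{2}$$

One setting's *QB-tradeoff weakly dominates* another's if every policy and equilibrium in the second is matched by a policy and equilibrium in the first with $C$ no smaller and $R$ no larger. For the *QA-tradeoff*, we require instead that $C$ and $W$ be no smaller. The outcome in which nobody submits is available in every setting by rejecting everything, so we set it aside.

## 3 Noiseless Authors: Thresholds

### 3.1 Sign Changes and Threshold Policies

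**Lemma 1.** *Let $(k_y)$ be an MLR family on $Z$, where $Z\subseteq\mathbb R$ is finite or all of $\mathbb R$. Let $g$ and $\psi$ be integrable under every $k_y$.*

*(a) If $g\le0$ below some $t\in Z$ and $g\ge0$ above $t$, then $\mathbb E_y[g]/k_y(t)$ is nondecreasing in $y$. It is strictly increasing unless $g=0$ almost everywhere on $Z\setminus\{t\}$.*

*(b) If $\psi$ is nondecreasing and non-constant, then $\mathbb E_y[\psi]$ is strictly increasing in $y$.*

*Proof.* (a) By MLR, $k_y(z)/k_y(t)$ strictly decreases in $y$ for $z<t$ and strictly increases for $z>t$. So $g(z)k_y(z)/k_y(t)$ is nondecreasing in $y$ for every $z$, and strictly increasing if $z\ne t$ and $g(z)\ne0$. Integrate over $z$.

(b) Fix $y$. The function $g=\psi-\mathbb E_y[\psi]$ is nondecreasing and takes each sign on a set of positive measure. Since $\mathbb E_y[g]=0$, part (a) gives $\mathbb E_{y'}[g]>0$ for $y'>y$. ∎

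**Corollary 1.** *Assume $m=1$ and MLR reviews, and let $\phi$ be a non-trivial threshold policy. Then $0<a<1$, and $\phi$ has a cutoff $t\in\Sigma$: it equals $0$ below $t$ and $1$ above $t$. Every equilibrium $x\not\equiv1$ is a $\theta$-threshold strategy for some $\theta\in\mathcal Q$.*

*Proof.* The MLR inequality is symmetric in its two variables. Hence the posteriors, which are proportional to $p(q)\beta_q(s)$, form an MLR family indexed by $s$. By Lemma 1(b) with $\psi(q)=q$, the function $U$ is strictly increasing. Thus $\phi$ has a cutoff and is non-constant, and $0<a<1$ because the densities are positive.

By Lemma 1(b) with $\psi=\phi$, the function $a$ is strictly increasing. So if $x(q)>0$, every higher quality has utility above $1$ and submits with probability $1$. Take $\theta=\sup\{q:x(q)<1\}$. ∎

### 3.2 De Facto Thresholds

This subsection is not needed for Theorem 1. Call a policy *responsive* if some quality $\bar q$ strictly prefers to submit when exactly the papers of quality at least $\bar q$ are submitted. For $V>1$, the solution of $u(\alpha,V)=1$ is

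$$\alpha(V,\eta)=\frac{1-\eta}{V-\eta}\in(0,1).$$

**Proposition 1** (ZYSK, Propositions 4 and 5). *Assume MLR reviews, with any $m\ge1$.*

1. *Every responsive monotone policy has a threshold equilibrium, possibly with $\theta=-\infty$. If the policy is non-constant, as every non-trivial threshold policy is, this is its only equilibrium up to null sets.*
2. *In the continuous model, an equilibrium $x$ of a non-trivial threshold policy has a finite threshold $\theta$, and $a(\theta)=\alpha(V(x),\eta)$.*
3. *Every $\theta$-threshold strategy $x$ with $\theta\in\mathcal Q$ and $V(x)>1$ is an equilibrium of a threshold policy with $a(\theta)=\alpha(V(x),\eta)$. In the continuous model, only one acceptance threshold $\tau$ induces $x$.*

The proof is in Appendix A.2. The proposition contains ZYSK's explanation of the *resubmission paradox*. Every paper above $\theta$ is eventually accepted, yet a marginal paper must fail with probability $1-\alpha$ in each round if weaker papers are to stay away.

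## 4 Noiseless Authors: Tradeoffs

### 4.1 Dominating Tradeoffs: Review Quality

Reviews $\beta$ *Blackwell-dominate* reviews $\beta'$ if there is a Markov kernel $\gamma$, independent of $q$, that turns a draw from $\beta_q$ into a draw from $\beta'_q$. Let $\phi'$ be a single-review policy for $\beta'$, with acceptance probabilities $a'$. It can be simulated under $\beta$ by

$$h(s)=\int\phi'(s')\,\gamma(s,ds'),\qquad\text{for which}\qquad 0\le h\le1,\quad \mathbb E_q[h]=a'(q).\tag{3}$$

This is ZYSK's proof of dominance when all policies are allowed (their Proposition 7). The main result achieves dominance with a threshold policy.

**Theorem 1** (ZYSK, Proposition 8). *In the categorical or continuous model with $m=1$, consider two settings that differ only in their reviews $\beta$ and $\beta'$. Suppose both have MLR and $\beta$ Blackwell-dominates $\beta'$.*

*For every threshold policy $\phi'$ under $\beta'$ and every equilibrium $x$ of $\phi'$, some threshold policy $\phi$ under $\beta$ also has $x$ as an equilibrium, with*

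$$C=C',\qquad R\le R',\qquad W\ge W'.$$

*Thus, over threshold policies, the QB- and QA-tradeoffs under $\beta$ weakly dominate those under $\beta'$.*

Intuitively, replacing $h$ by a cutoff moves acceptance from low scores to high scores. If the marginal paper breaks even, better papers gain and worse papers lose.

*Proof.* If $x\equiv1$ or $\phi'\equiv1$, then $\phi\equiv1$ works, by (1) and (2). Otherwise $\phi'$ is non-trivial, since some authors submit. By Corollary 1, $x$ is a $\theta$-threshold strategy with $\theta\in\mathcal Q$, and $0<a'(\theta)<1$.

Calibrate a threshold policy $\phi$ under $\beta$ so that $a(\theta)=a'(\theta)$, and let $t$ be its cutoff. Since $0\le h\le1$, the difference $\phi-h$ is nonpositive below $t$ and nonnegative above $t$. By (3) and Lemma 1(a), the ratio $(a(q)-a'(q))/\beta_q(t)$ is nondecreasing in $q$. It vanishes at $\theta$, so

$$a(q)\ge a'(q)\ \text{ for }q\ge\theta,\qquad a(q)\le a'(q)\ \text{ for }q\le\theta.\tag{4}$$

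Keep the strategy $x$, and with it $V(x)$ and $C$. Wherever $x(q)>0$ we have $q\ge\theta$, so the utility of submitting weakly rises. Wherever $x(q)<1$ we have $q\le\theta$, so it weakly falls. Both conditions in (1) therefore persist, and $x$ is an equilibrium of $\phi$. Finally, $a\ge a'$ wherever $x>0$, so (2) gives $R\le R'$ and $W\ge W'$. ∎

### 4.2 Dominating Tradeoffs: Author Patience

**Proposition 2** (ZYSK, Proposition 9). *Assume MLR reviews, with any $m\ge1$, and let $0<\eta'<\eta<1$. Suppose $x$ is an equilibrium of a threshold policy $\phi\not\equiv1$ under $\eta$. Then under $\eta'$, some threshold policy has $x$ as an equilibrium, with the same conference quality and a strictly smaller review burden.*

Less patient authors are easier to deter, so a more lenient policy keeps the same papers out. The proof is in Appendix A.3.

## 5 Discussion and Conclusion

### 5.1 Implications

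The proof of Theorem 1 never uses the formula for $u$ or $V$. It needs only that the conference value depend on $x$ alone, and that utility at the equilibrium value increase strictly with the acceptance probability. It therefore also covers the fixed value $V>1$ of ZYSK's first version, and any other rule that assigns prestige to the set of accepted papers.

### 5.2 Limitations

Theorem 1 retains the original restriction to one review. With several reviews, vectors ordered by posterior mean need not have MLR, and ZYSK report numerical counterexamples to the conclusion for $m=2$. Our argument also does not cover authors who learn about their papers from reviews.

## References

Adda, J., and M. Ottaviani (2024). Grantmaking, grading on a curve, and the paradox of relative evaluation in nonmarkets. *Quarterly Journal of Economics*, doi:10.1093/qje/qjad046.

Athey, S. (2002). Monotone comparative statics under uncertainty. *Quarterly Journal of Economics* 117(1), 187–223.

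Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24(2), 265–272.

Karlin, S., and H. Rubin (1956). The theory of decision procedures for distributions with monotone likelihood ratio. *Annals of Mathematical Statistics* 27(2), 272–299.

Lehmann, E. L. (1988). Comparing location experiments. *Annals of Statistics* 16(2), 521–533.

Maskin, E. (1999). Nash equilibrium and welfare optimality. *Review of Economic Studies* 66(1), 23–38.

Milgrom, P. R. (1981). Good news and bad news: Representation theorems and applications. *Bell Journal of Economics* 12(2), 380–391.

Zhang, Y., F.-Y. Yu, G. Schoenebeck, and D. Kempe (2023). A system-level analysis of conference peer review. arXiv:2303.09020, revised version. Preliminary version in EC 2022.

## Appendix A: Additional Proofs

Nothing in this appendix is used for Theorem 1.

### A.1 Several Reviews

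**Lemma 2.** *Assume MLR reviews, with any $m\ge1$. Every non-trivial threshold policy is non-constant. For a non-constant monotone policy, $a$ is strictly increasing with values in $(0,1)$, and is continuous in the continuous model. Every equilibrium of such a policy is a threshold strategy.*

*Proof.* Applying Lemma 1(b) to the posteriors with all reviews but one fixed shows that $U$ is strictly increasing in each coordinate. This proves the first claim, and shows that a monotone $\phi$ is nondecreasing in each coordinate.

If $\phi(\mathbf s)<\phi(\mathbf s')$, then $\phi\le\phi(\mathbf s)$ on the orthant below $\mathbf s$ and $\phi\ge\phi(\mathbf s')$ on the orthant above $\mathbf s'$. Both orthants have positive probability. So $\phi$ is not almost everywhere constant, and $0<a<1$.

For $q<q'$, change the reviews' laws from $\beta_q$ to $\beta_{q'}$ one at a time. Conditioning on the other reviews and applying Lemma 1(b) shows that no change lowers the mean of $\phi$. The $j$th change leaves the mean fixed only if $\phi$ is constant in coordinate $j$ for almost all values of the others. If this held for every $j$, resampling the coordinates in turn would almost surely never alter $\phi$, making it almost everywhere constant. Hence $a(q)<a(q')$.

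Continuity follows from that of $f$ and Scheffé's lemma: probability densities converging pointwise to a probability density converge in $L^1$. The last claim follows from the strict monotonicity of $a$, as in Corollary 1. ∎

### A.2 Proof of Proposition 1

*Part 1.* Give each paper a uniform rank $y\in(0,1)$ so that its quality $q(y)$ is nonincreasing in $y$. If the ranks below $z\in(0,1]$ submit, the conference value is

$$V_z=1+\frac1z\int_0^z q(y)\,dy,$$

which is continuous and nonincreasing in $z$. Let $w(y,z)=u(a(q(y)),\max\{V_z,0\})$; truncating at zero does not affect comparisons with $1$. By Lemma 2, or trivially if $\phi$ is constant, $w$ is nonincreasing in $y$. It is also continuous and nonincreasing in $z$.

By responsiveness, $A=\{z\in(0,1):w(z,z)>1\}$ contains every $z\in(0,\Pr[q\ge\bar q])$. Let $z^*=\sup A$.

- For $y<z^*$, we have $w(y,z)>1$ for all $z\in A$ above $y$. Letting $z\to z^*$ gives $w(y,z^*)\ge1$.
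- For $y>z^*$, we have $w(y,z)\le w(z,z)\le1$ for all $z\in(z^*,y)$. Letting $z\to z^*$ gives $w(y,z^*)\le1$.

So it is an equilibrium for the ranks below $z^*$ to submit. The single rank $z^*$ has zero mass and takes its preferred action.

If $\phi$ is non-constant, Lemma 2 shows that every equilibrium consists of the ranks below some $z$. Suppose $z<z'$ both give equilibria. Any $y\in(z,z')$ has $w(y,z)\le1\le w(y,z')$, whence $V_z\le V_{z'}$. This forces $q(\cdot)$ to be constant on $(0,z')$. Then $w(v,v)=w(y,z)\le1$ for all $v<z'$, contradicting the fact that $A$ contains all small $v$.

*Part 2.* A non-trivial threshold policy vanishes on some lower orthant. As the noise is additive, $a(q)\to0$ when $q\to-\infty$, so $\theta>-\infty$. Some authors submit, so $\theta<\infty$. By (1) and the continuity of $a$, we have $u(a(\theta),V(x))=1$. Since $a(\theta)<1$, this gives $V(x)>1$ and the stated formula.

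*Part 3.* Calibrate $a(\theta)=\alpha(V(x),\eta)$. By Lemma 2, $a$ is increasing, so (1) holds.

In the continuous model, $U$ is continuous. Indeed, $U(\mathbf s)=\int qpL_{\mathbf s}\big/\int pL_{\mathbf s}$, where $L_{\mathbf s}(q)=\prod_j\beta_q(s_j)/\beta_0(s_j)$. On a box $\mathbf s^-\le\mathbf s\le\mathbf s^+$, MLR gives $L_{\mathbf s}\le L_{\mathbf s^-}+L_{\mathbf s^+}$, so dominated convergence applies.

Now suppose thresholds $\tau<\tau'$ both induce $x$. Both policies are non-trivial, since $V(x)>1$ and some but not all papers are submitted. Thus $U$ takes a value at most $\tau$ and a value at least $\tau'$. The set $\{\tau<U<\tau'\}$ is then open and nonempty, and so has positive probability. The two policies therefore accept quality $\theta$ with different probabilities, contradicting Part 2. ∎

### A.3 Proof of Proposition 2

Write $V=V(x)$. By Lemma 2, $a<1$. Since some authors submit, $V>1$, and so $\alpha(V,\eta')>\alpha(V,\eta)$. Submitted papers have $a\ge\alpha(V,\eta)$, so the original burden is finite. It suffices to find a threshold policy $\phi'$ that has $x$ as an equilibrium under $\eta'$ and satisfies $a'>a$ everywhere.

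If $x\equiv1$, take $\phi'\equiv1$. Otherwise $x$ has threshold $\theta=\sup\{q:x(q)<1\}\in\mathcal Q$. We have $a(\theta)\le\alpha(V,\eta)$, because the supremum is attained in the categorical model and $a$ is continuous in the continuous model. Part 3 of Proposition 1 supplies a threshold policy $\phi'$ with equilibrium $x$ under $\eta'$ and

$$a'(\theta)=\alpha(V,\eta')>a(\theta).$$

Any two threshold policies for the same reviews are pointwise ordered. Hence $\phi'\ge\phi$, with strict inequality on a set of positive measure. All review densities are positive, so $a'(q)>a(q)$ for every $q$. ∎
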